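# Annealing FedSpeed: Rising Learning Rate, Optimal Final Error, and a Noise Floor under Every Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSpeed and related prox-based federated methods are trained with a fixed prox weight and a decaying local learning rate. We ask what such a schedule can achieve, and find that it runs in the wrong direction. Under Gaussian gradient noise, on every smooth objective, no schedule makes the global model converge to a point in mean square. Vanishing schedules leave a noise floor whose sharp constant we identify, and geometric decay sends the model to infinity almost surely. When the number of rounds $T$ is known, every non-increasing schedule still has constant worst-case error on strongly convex problems. An explicit *increasing* schedule reaches mean squared error $\mathcal O(\sigma_l/\sqrt{mKT})$ with $m$ heterogeneous clients, $K$ local steps and noise level $\sigma_l$. We prove a matching lower bound over all schedules.

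## 1 Introduction

Federated learning (McMahan et al., 2017) saves communication by letting clients take several local steps, at the price of client drift. FedSpeed (Sun et al., 2023a) controls the drift with a prox-term of weight $1/\lambda$ and a prox-correction term, and adds a gradient perturbation. With full participation and no perturbation, it coincides with the local-SGD implementation of FedDyn (Acar et al., 2021).

The theory and the experiments of Sun et al. (2023a) treat the local learning rate $\eta_l$ differently. Their theorem needs a constant $\eta_l\ge\lambda/K$, while their experiments decay $\eta_l$ geometrically with $\lambda$ fixed. They give FedSpeed and FedDyn a slower decay than FedAvg (for example $0.9995$ against $0.998$ per round), and report that FedDyn becomes unstable at small learning rates. Their Equation (5) suggests a reason: the auxiliary sequence moves with step $\lambda$, whatever $\eta_l$ is. This leads to our question.

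> *Once $\lambda$ is fixed, what can a schedule for the local learning rate achieve, and which schedule is best?*

Our contributions are the following.

- **No infinite schedule converges.** We prove a noise floor on every smooth objective, convex or not. Without perturbation its value is $\lambda\sigma_l^2/(2mK(1+\lambda L))$, and this constant is attained. Under geometric decay the model escapes at linear speed.
- **An increasing schedule removes the floor at a chosen round.** Taking $\eta_t$ proportional to $(T+n-t)^{-2}$, with $n\asymp\sqrt T$, gives final error $\mathcal O(\sigma_l/\sqrt{mKT})$ for strongly convex $F$. The constant does not depend on heterogeneity.
- **This rate is optimal, and decay cannot reach it.** Every schedule has worst-case error $\Omega(\sigma_l/\sqrt{mKT})$. For non-increasing schedules the worst-case error does not vanish with $T$.

## 2 Related Work

**Prox-based federated methods.** Guarantees for FedDyn, FedPD (Zhang et al., 2021), FedSMOO (Sun et al., 2023b) and A-FedPD (Sun et al., 2024) require exact or sufficiently accurate local solutions. Dai et al. (2026) use a relative-error criterion, and Sun & Tao (2026) survey the area. A fixed number of local steps with a vanishing learning rate does not provide such accuracy. The closest negative result is due to Varno et al. (2022). They observe exploding parameter norms in FedDyn, attribute them to infrequent client re-sampling, and give a necessary condition for the correction to shrink. We prove divergence, and it occurs even with full participation.

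**Momentum schedules.** The averaged FedSpeed update is a quasi-hyperbolic momentum step (Ma & Yarats, 2019). For constant parameters on quadratics, the stationary variance is known to be independent of the momentum to first order in the effective step (Mandt et al., 2017; Gitman et al., 2019). Gitman et al. also prove convergence when the effective step vanishes. Cabot et al. (2009) and Gadat & Panloup (2014) study continuous-time dynamics with vanishing damping or long memory. Chen et al. (2022) find empirically that lowering momentum late in training helps. Lower bounds over schedules exist for SGD (Ge et al., 2019) and deterministic heavy ball (Ma & Zhang, 2026), where the effective step is free.

**Tools.** Our virial identity is a non-stationary form of the fluctuation–dissipation relation of Yaida (2019). Balancing volume contraction against relative entropy follows Baxendale (1989). The Lyapunov function comes from an ODE limit, as in Su et al. (2016). The lower bound adapts the spectral theory of strings (Kac & Krein, 1974), the formula of Carmona (1983), and Kolmogorov's fractional-moment bound for Herglotz functions.

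To our knowledge, earlier work gives neither a floor valid for all vanishing schedules and all smooth objectives, nor the optimal schedule at a fixed effective step.

## 3 Methodology

**Notations and preliminary.** We minimize $F=\frac1m\sum_iF_i$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\mathcal F_t$ for the history before round $t$. The correction used in round $t$ is $h_i^t$, written $\hat{\mathbf g}_i^{t-1}$ by Sun et al. (2023a). As in their analysis, all clients participate unless stated otherwise.

### 3.1 FedSpeed with a Schedule

Start from a deterministic $x^0$ and $h_i^0=0$. In round $t$, client $i$ sets $x_{i,0}^t=x^t$. For $k=0,\dots,K-1$ it draws a sample $\xi=\xi_{i,k}^t$ and computes

$$
g=\nabla F_i(x_{i,k}^t;\xi),\qquad \tilde g_{i,k}^t=(1-\alpha)g+\alpha\nabla F_i(x_{i,k}^t+\rho g;\xi),
$$

$$
x_{i,k+1}^t=x_{i,k}^t-\eta_t\Big(\tilde g_{i,k}^t-h_i^t+\tfrac1\lambda(x_{i,k}^t-x^t)\Big).
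$$

The round ends with

$$
h_i^{t+1}=h_i^t-\tfrac1\lambda(x_{i,K}^t-x^t),\qquad x^{t+1}=\tfrac1m\sum_i\big(x_{i,K}^t-\lambda h_i^{t+1}\big).
$$

**Momentum form.** Define

$$
\gamma_{t,k}=\tfrac{\eta_t}\lambda\big(1-\tfrac{\eta_t}\lambda\big)^{K-1-k},\qquad \gamma_t=\sum_k\gamma_{t,k}=1-\big(1-\tfrac{\eta_t}\lambda\big)^K,
$$

so that $\eta_t\le\lambda\gamma_t\le K\eta_t$. Let $h^t=\frac1m\sum_ih_i^t$ and $w^t=x^t+\lambda h^t$. Unrolling the local steps, as in Equations (2)–(4) of Sun et al. (2023a), gives

$$
h_i^{t+1}=(1-\gamma_t)h_i^t+\sum_k\gamma_{t,k}\tilde g_{i,k}^t,\qquad
x^{t+1}=x^t-\lambda(2h^{t+1}-h^t),\qquad w^{t+1}=w^t-\lambda h^{t+1}.\tag{1}
$$

Lowering $\eta_t$ therefore leaves the global step at $\lambda$ and pushes the momentum $1-\gamma_t$ towards one.

**Rising schedule.** For a horizon $T$, an integer offset $n$ and a strong convexity parameter $\mu$, choose $\eta_t$ so that

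$$
\lambda\gamma_t=\frac1{\mu s_t(s_t-1)},\qquad s_t=T+n-t.\tag{2}
$$

This schedule is increasing, with $\eta_t\approx1/(\mu Ks_t^2)$.

## 4 Convergence Analysis

All results use the following assumptions. The proofs are in the Appendix.

**Assumption 4.1 (Smoothness).** Each $F_i$ has an $L$-Lipschitz gradient and an $L_2$-Lipschitz Hessian.

**Assumption 4.2 (Gradient noise).** $\nabla F_i(x;\xi)=\nabla F_i(x)+\xi$, where the samples are independent $\mathcal N(0,\frac{\sigma_l^2}dI)$ and $\sigma_l>0$.

**Assumption 4.3 (Hyperparameters).** We have $\alpha\in[0,1]$, $\rho\ge0$ and $\theta:=\alpha\rho L<1$. The schedule is deterministic, with $0<\eta_t\le\lambda/(1+2\lambda L)$.

The range of $\theta$ contains the range $\theta\le1/\sqrt6$ of Sun et al. (2023a). Put $\nu=\sigma_l^2/(mK)$. Let $G(x)$ be the expected quasi-gradient $\tilde g$ at $x$, averaged over clients, so that $G=\nabla F$ when $\theta=0$. Constants $c_0,C_0>0$ depend only on $\lambda,\mu,L,L_2$ and a bound $R$ on $|x^0-x^*|$.

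**Proof sketch.** One round contracts volume in the $(w,h)$ space by a factor $1-\mathcal O(\gamma_t)$, while noise adds entropy at rate about $\gamma_t^2/\mathbb E|h^t|^2$. Bounded entropy thus forces $\mathbb E|h^t|^2\gtrsim\gamma_t$ on average, and a virial identity turns this into a floor for $x^t$. Under (2), the dynamics in the time $-\log s_t$ has constant friction and small noise, which gives error $n/T+\nu/n$. For the lower bound, the reversed dynamics on a quadratic is a vibrating string whose spectral parameter is the curvature. Averaging over the curvature shows that this trade-off cannot be avoided.

**Theorem 4.4 (Noise floor).** *Suppose $\eta_t\to0$ and $\sup_t\mathbb E|x^t|^2<\infty$. Then $\sum_t\eta_t=\infty$, and for every $x^\circ\in\mathbb R^d$,*

$$
\liminf_{T\to\infty}\frac{\sum_{t<T}\eta_t\,\mathbb E\langle x^t-x^\circ,G(x^t)\rangle}{\sum_{t<T}\eta_t}\ \ge\ \Phi_*:=\frac{(1-\theta)^2\lambda\nu}{2\big(1+(1+\theta)\lambda L\big)}.
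$$

**Corollary 4.5.** *There is no objective, schedule and point $x^\circ$ for which $\mathbb E|x^t-x^\circ|^2\to0$. If $\theta=0$ and $\eta_t\to0$, then $\limsup_t\mathbb E|x^t-x^\circ|^2\ge\Phi_*/L$ at every stationary point $x^\circ$ of $F$.*

**Theorem 4.6 (Escape).** *If $\sum_tt\eta_t<\infty$, as for any geometric decay, then $x^t/t$ converges almost surely to a nonzero limit. This also holds when each round uses an independent, uniformly sampled cohort of $S$ clients.*

We now let the schedule depend on $T$.

**Theorem 4.7 (Rising schedule).** *Let $F$ be $\mu$-strongly convex with minimizer $x^*$, and let $\rho=\mathcal O(1/\sqrt T)$. Use (2) with $n=\lceil\sqrt{\nu T}\rceil$. For all $T\ge T_0$,*

$$
\mathbb E|x^T-x^*|^2\le C_0\frac{\sigma_l}{\sqrt{mKT}}.
$$

*The $F_i$ need not be convex. Heterogeneity affects only $T_0$, through $\max_i|\nabla F_i(x^*)|$.*

**Theorem 4.8 (Lower bounds).** *Let $0<\mu<L$ and $|x^0|=R>0$. For every $T$ and every schedule, there is $H\in[\mu,L]$ such that the identical clients $F_i(x)=\frac H2|x|^2$ give*

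$$
\mathbb E|x^T|^2\ge c_0\min\{1,\ \sqrt{\nu/T},\ \nu T^{-1/4}\}.
$$

*If the schedule is non-increasing, $H$ can be chosen so that $\mathbb E|x^T|^2\ge c_0\min\{1,\nu\}$.*

For large $T$ the first minimum equals $\sqrt{\nu/T}$. Hence the best worst-case error over all schedules is $\Theta(\sigma_l/\sqrt{mKT})$.

**Remark 4.9.** These results do not conflict with the $\mathcal O(1/T)$ rate stated by Sun et al. (2023a), where $K$ grows with $T$. Our floor is proportional to $1/K$, so a larger local interval lowers it while a smaller learning rate does not.

**Remark 4.10.** The obstruction comes from keeping $\lambda$ fixed. For strongly convex $F$ and $\theta=0$, the choice $\lambda_t=1/(\mu(t+t_0))$ with $t_0$ large and $\eta_t=(1-2^{-1/K})\lambda_t$ restores the usual SGD rate $\mathcal O(1/t)$. See Appendix A.1.

## 5 Quadratic Example

We report no numerical experiments. Instead we solve the case $F_i=\frac H2|x|^2$, which is also used in the lower bound. Here $\tilde g=(1+\alpha\rho H)(Hx+\xi)$. Put

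$$
z=\lambda H(1+\alpha\rho H),\qquad q=\frac z{1+z},\qquad \beta_t=\Big(1-\frac{\eta_t}\lambda(1+z)\Big)^K,\qquad u^t=\lambda h^t.
$$

The client average satisfies

$$
\bar x_{k+1}=\big(1-\tfrac{\eta_t}\lambda(1+z)\big)\bar x_k+\tfrac{\eta_t}\lambda w^t-\eta_t(1+\alpha\rho H)\bar\xi_k,
$$

with $\bar x_0=w^t-u^t$ and $\bar x_K=w^{t+1}$. Summing gives

$$
u^{t+1}=\beta_tu^t+q(1-\beta_t)w^t+\varepsilon_t,\qquad w^{t+1}=w^t-u^{t+1},\qquad
\mathbb E|\varepsilon_t|^2\ge\frac{\nu\lambda^2(1-\beta_t)^2}{(1+z)^2}.\tag{3}
$$

The $\varepsilon_t$ are independent and centered. The inequality is Cauchy–Schwarz over the $K$ steps. For $\theta=0$, the ratio of its two sides tends to one as $\eta_t\to0$.

**Sharpness of the floor.** Take $\theta=0$, $H=L$ and a constant $\eta$, and let $a=q(1-\beta)$. Then (3) is a stable second-order autoregression with stationary moments

$$
\mathbb E|w|^2=\frac{(1+\beta)\,\mathbb E|\varepsilon|^2}{(1-\beta)\,a\,(2+2\beta-a)},\qquad \mathbb E|u|^2=\frac{2a}{1+\beta}\mathbb E|w|^2.
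$$

As $\eta\to0$ these tend to $\Phi_*/L$ and $0$. Stability is uniform on compact ranges of $\eta>0$, so a schedule that decreases in sufficiently small steps with sufficiently long plateaus tracks these moments. Such a schedule attains equality in Theorem 4.4.

## 6 Conclusion

With a fixed prox weight, decaying the local learning rate cannot remove gradient noise from FedSpeed's output, and geometric decay eventually makes it diverge. The optimal rate is $T^{-1/2}$ and is attained by an increasing schedule. Decaying $\lambda$ together with $\eta_l$ avoids the obstruction.

Our results concern the last iterate, deterministic schedules, additive noise and the unnormalized ascent step. Only Theorem 4.6 covers client sampling. The divergence is asymptotic, so it offers a mechanism for the reported instabilities without establishing their cause.

## References

- Acar, Zhao, Matas, Mattina, Whatmough, Saligrama. Federated learning based on dynamic regularization. ICLR, 2021.
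- Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Relat. Fields*, 1989.
- Cabot, Engler, Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. AMS*, 2009.
- Carmona. One-dimensional Schrödinger operators with random or deterministic potentials: new spectral types. *J. Funct. Anal.*, 1983.
- Chen, Wolfe, Li, Kyrillidis. Demon: improved neural network training with momentum decay. ICASSP, 2022.
- Dai, Pan, Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.
- Gadat, Panloup. Long time behaviour and stationary regime of memory gradient diffusions. *Ann. IHP Probab. Stat.*, 2014.
- Ge, Kakade, Kidambi, Netrapalli. The step decay schedule. NeurIPS, 2019.
- Gitman, Lang, Zhang, Xiao. Understanding the role of momentum in stochastic gradient methods. NeurIPS, 2019.
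- Kac, Krein. On the spectral functions of the string. *AMS Translations*, 1974.
- Ma, Yarats. Quasi-hyperbolic momentum and Adam for deep learning. ICLR, 2019.
- Ma, Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
- Mandt, Hoffman, Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.
- McMahan, Moore, Ramage, Hampson, Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Su, Boyd, Candès. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*, 2016.
- Sun, Shen, Huang, Ding, Tao. FedSpeed: larger local interval, less communication round, and higher generalization accuracy. ICLR, 2023a.
- Sun, Shen, Chen, Ding, Tao. Dynamic regularized sharpness aware minimization in federated learning. ICML, 2023b.
- Sun, Shen, Tao. A-FedPD: aligning dual-drift is all federated primal-dual learning needs. NeurIPS, 2024.
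- Sun, Tao. A consistency principle for federated learning. arXiv:2611.39510, 2026.
- Varno, Saghayi, Rafiee Sevyeri, Gupta, Matwin, Havaei. AdaBest: minimizing client drift in federated learning via adaptive bias estimation. ECCV, 2022.
- Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR, 2019.
- Zhang, Hong, Dhople, Yin, Liu. FedPD: a federated learning framework with adaptivity to non-IID data. *IEEE Trans. Signal Process.*, 2021.

## Appendix A: Proofs for Analysis

Constants $C$ may depend on the problem and on $m,K$, but not on $t$ or $T$. In A.2 they may also depend on the fixed infinite schedule.

The quasi-gradient is $\tilde g_{i,k}^t=\Gamma_i(x_{i,k}^t,\xi_{i,k}^t)$, where

$$
\Gamma_i(x,\xi)=\xi+(1-\alpha)\nabla F_i(x)+\alpha\nabla F_i\big(x+\rho\nabla F_i(x)+\rho\xi\big).
$$

Assumption 4.1 gives

$$
\|D_x\Gamma_i\|\le(1+\theta)L,\qquad \|D_\xi\Gamma_i-I\|\le\theta,\qquad |\Gamma_i-\nabla F_i-\xi|\le\theta|\nabla F_i+\xi|.\tag{4}
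$$

In particular, $\Gamma_i(x,\cdot)$ is a bi-Lipschitz diffeomorphism. Put $G_i(x)=\mathbb E\,\Gamma_i(x,\xi)$.

### A.1 Bounded Local Update

**Lemma A.1.** *Fix $p\ge2$. There are $\bar\eta,C>0$, depending only on $p,K,L,\sigma_l$ and $\max_i|\nabla F_i(0)|$, with the following property. Suppose $\eta_t\le\bar\eta$ and $\gamma_t\le\frac12$ for $t\ge t_1$, and let*

$$
B_t=1+\max_i\|h_i^{t_1}\|_p+\max_{j\le t}\|x^j\|_p.
$$

*Then for $t\ge t_1$ we have $\|h_i^t\|_p\le CB_t$, $\|x_{i,k}^t-x^t\|_p\le C\eta_tB_t$, and*

$$
h^{t+1}=h^t+\gamma_t\big(G(x^t)-h^t+\zeta^t+e^t\big),\tag{5}
$$

*where $\mathbb E[\zeta^t\mid\mathcal F_t]=0$, $\|\zeta^t\|_2^2\le8\nu$, $\|\zeta^t\|_p\le C$ and $\|e^t\|_p\le C\eta_tB_t$.*

*Proof.* By (4), $d_k=x_{i,k}^t-x^t$ satisfies

$$
\|d_{k+1}\|_p\le(1+2L\eta_t)\|d_k\|_p+\eta_t(CB_t+\|h_i^t\|_p).\tag{6}
$$

Hence $\|d_k\|_p\le C\eta_t(B_t+\|h_i^t\|_p)$. For small $\bar\eta$, (1) then gives $\|h_i^{t+1}\|_p\le(1-\gamma_t/2)\|h_i^t\|_p+C\gamma_tB_t$. The first two bounds follow by induction.

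Set

$$
\zeta^t=\frac1m\sum_{i,k}\frac{\gamma_{t,k}}{\gamma_t}\big(\Gamma_i(x^t,\xi_{i,k}^t)-G_i(x^t)\big).
$$

The remainder $e^t$ is a weighted average of the differences $\Gamma_i(x_{i,k}^t,\xi_{i,k}^t)-\Gamma_i(x^t,\xi_{i,k}^t)$, so (4) bounds it. Given $\mathcal F_t$, the brackets in $\zeta^t$ are independent and centered, with variance at most $4\sigma_l^2$ and bounded $p$-th moment. Finally, $\gamma_t\le\frac12$ implies $\gamma_{t,k}/\gamma_t\le2/K$. ∎

*Proof of Remark 4.10.* The lemma and the first two identities in (1) remain valid when $\lambda$ varies with $t$. Take $x^*=0$. Since $\gamma_t=\frac12$, we get $x^{t+1}=x^t-\lambda_t(\nabla F(x^t)+\zeta^t+e^t)$. Therefore

$$
\|x^{t+1}\|_2^2\le(1-2\mu\lambda_t)\|x^t\|_2^2+C\lambda_t^2B_t^2.
$$

Summability of $\lambda_t^2$ bounds $B_t$, and induction gives $\mathcal O(1/t)$. ∎

### A.2 Proof of Theorem 4.4 and Corollary 4.5

Let $\Lambda=1+(1+\theta)\lambda L$ and $\sigma^2=\sigma_l^2/d$. Choose $t_1\ge2$ so that Lemma A.1 applies with $p=2$ and $\gamma_t\Lambda\le\frac12$ for $t\ge t_1$. By hypothesis $B_t\le C$. Error terms will be measured by

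$$
\Delta_t=\gamma_t\|h^{t+1}\|_2+\gamma_t^2.
$$

**Virial identity.** The sequence $Q_t=\mathbb E\langle w^t-x^\circ,h^t\rangle$ is bounded. From (1), (5) and $\|h^t\|_2\le\|h^{t+1}\|_2+C\gamma_t$,

$$
Q_{t+1}-Q_t=\gamma_t\,\mathbb E\langle x^t-x^\circ,G(x^t)\rangle-\lambda\|h^{t+1}\|_2^2+\mathcal O(\Delta_t).\tag{7}
$$

**Finite entropy.** Let $W^t=(w^t,h^t)$, and write $\mathcal H$ for differential entropy. Bounded second moments give $\mathcal H(W^t)\le C$.

Given all other samples, $h^{t+1}$ is a bi-Lipschitz image of $\xi_{1,K-1}^t$, so $\mathcal H(h^{t+1}\mid\mathcal F_t)>-\infty$. Given $\mathcal F_t$, the vector $W^{t+2}$ is an invertible affine image of $(h^{t+1},h^{t+2})$. Since conditioning reduces entropy, the chain rule gives $\mathcal H(W^t)>-\infty$ for $t\ge2$.

**Moving the client drift into the noise.** Fix $t\ge t_1$, and define $\omega_{i,k}$ by

$$
\Gamma_i(x^t,\omega_{i,k})=\tilde g_{i,k}^t.
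$$

Condition on the samples preceding $\xi=\xi_{i,k}^t$, and write $\omega_{i,k}=\xi+\delta(\xi)$ and $D=|x_{i,k}^t-x^t|$. Then

$$
I+\delta'(\xi)=D_\xi\Gamma_i(x^t,\omega_{i,k})^{-1}D_\xi\Gamma_i(x_{i,k}^t,\xi).
$$

By (4) and the Lipschitz Hessians, $|\delta|\le CD$ and $\|\delta'\|\le C\min\{1,D\}$. Also $\det(I+\delta')\ge(\frac{1-\theta}{1+\theta})^d$. A change of variables and Gaussian integration by parts give

$$
\mathrm{KL}\big(\mathrm{law}(\xi+\delta(\xi))\,\|\,\mathcal N(0,\sigma^2I)\big)
=\mathbb E\Big[\frac{|\delta|^2}{2\sigma^2}+\operatorname{tr}\delta'-\log\det(I+\delta')\Big]\le CD^2.
$$

Let $\mathcal D(X)$ be the expected KL divergence of the law of $\omega=(\omega_{i,k})$ given $X$ from the product Gaussian. Convexity, the chain rule and Lemma A.1 yield

$$
\mathcal D(W^t)\le\mathcal D(\mathcal F_t)\le C\gamma_t^2.\tag{8}
$$

**Entropy balance.** For fixed $\omega$, the map $W^t\mapsto W^{t+1}$ first replaces $h$ by

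$$
h^+=(1-\gamma_t)h+\frac1m\sum_{i,k}\gamma_{t,k}\Gamma_i(w-\lambda h,\omega_{i,k}),
$$

and then applies the shear $w\mapsto w-\lambda h^+$. Since $\|D_hh^+-I\|\le\gamma_t\Lambda$, it is a diffeomorphism with Jacobian determinant between $(1-\gamma_t\Lambda)^d$ and $(1+\gamma_t\Lambda)^d$. Thus

$$
\mathcal H(W^{t+1},\omega)\ge\mathcal H(W^t,\omega)+d\log(1-\gamma_t\Lambda).
$$

The sum $\mathcal H(\omega\mid X)+\mathcal D(X)$ does not depend on $X$. Together with (8), this gives

$$
\mathcal H(W^{t+1})-\mathcal H(W^t)\ge\mathcal D(W^{t+1})-d\Lambda\gamma_t-C\gamma_t^2.\tag{9}
$$

We bound $\mathcal D(W^{t+1})$ by the Donsker–Varadhan inequality $\mathrm{KL}(P\|P')\ge\mathbb E_P\phi-\log\mathbb E_{P'}e^\phi$. Apply it given $W^{t+1}$, with $\phi=\frac a{\sigma^2}\sum_{i,k}\langle\omega_{i,k},h^{t+1}\rangle$:

$$
\mathcal D(W^{t+1})\ge\frac a{\sigma^2}\sum_{i,k}\mathbb E\langle\omega_{i,k},h^{t+1}\rangle-\frac{a^2d}{2\nu}\|h^{t+1}\|_2^2.
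$$

By (4), $\mathbb E\langle\xi,\Gamma_i(x,\xi)\rangle\ge(1-\theta)\sigma_l^2$. Using (5) and $\|\omega_{i,k}-\xi_{i,k}^t\|_2\le C\gamma_t$, we obtain

$$
\sum_{i,k}\mathbb E\langle\omega_{i,k},h^{t+1}\rangle\ge(1-\theta)\sigma_l^2\gamma_t-C\Delta_t.
$$

With $a=2\Lambda/(1-\theta)$, inequality (9) becomes

$$
\mathcal H(W^{t+1})-\mathcal H(W^t)\ge d\Lambda\Big(\gamma_t-\frac{\lambda\|h^{t+1}\|_2^2}{\Phi_*}\Big)-C\Delta_t.\tag{10}
$$

**Summation.** All sums below run over $t_1\le t<T$. Let $U=\lambda\sum\|h^{t+1}\|_2^2$ and $P=1+\sum\gamma_t^2$. For each $\epsilon\in(0,1)$, Young's inequality turns (10) and (7) into

$$
\Phi_*\sum\gamma_t\le(1+\epsilon)U+C_\epsilon P,\qquad
(1-\epsilon)U\le\sum\gamma_t\,\mathbb E\langle x^t-x^\circ,G(x^t)\rangle+C_\epsilon P.
$$

Suppose $\sum_t\gamma_t<\infty$. The second inequality bounds $U$, so $\|h^t\|_2\to0$, and (10) bounds $\mathcal H(W^t)$ from below. This contradicts the maximum-entropy bound $\mathcal H(W^t)\le C+d\log\|h^t\|_2$.

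Hence $\sum_t\gamma_t=\infty$ and $P=o(\sum\gamma_t)$. Combine the two inequalities, let $T\to\infty$ and then $\epsilon\to0$, and use $\lambda\gamma_t/(K\eta_t)\to1$. This proves the theorem.

For the corollary, the sample $\xi_{1,K-1}^t$ alone gives $x^{t+1}$ a conditional variance of at least $(2(1-\theta)\eta_t\sigma_l/m)^2$. Mean-square convergence to $x^\circ$ would therefore force $\eta_t\to0$, and then contradict the theorem. The second claim is trivial if the second moments are unbounded. Otherwise it follows from $\langle x-x^\circ,\nabla F(x)\rangle\le L|x-x^\circ|^2$. ∎

### A.3 Proof of Theorem 4.6

With cohort $\mathcal S^t$, inactive corrections stay fixed and

$$
x^{t+1}=x^t-\frac\lambda S\sum_{i\in\mathcal S^t}(2h_i^{t+1}-h_i^t).
$$

Let $N_t=\max_{i,k}|\xi_{i,k}^t|$ and $M_t=1+\max_{i,\,j\le t}|h_i^j|$. Then $|x^t|\le C(1+t)M_t$, and the pathwise version of (6) gives

$$
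|h_i^{t+1}-h_i^t|\le C\eta_t(N_t+1+t)M_t.
$$

Almost surely $\sum_t\eta_t(N_t+1+t)<\infty$. So $M_t$ is bounded and each $h_i^t$ converges to some $h_i^\infty$. By the strong law for the cohorts, $x^t/t\to-\lambda h^\infty$, where $h^\infty=\frac1m\sum_ih_i^\infty$.

It remains to show that $h^\infty\ne0$. Fix the cohorts, and compare two runs that differ only in the last sample of one client active in round $t_1$. After that round, this client's corrections differ by some $v\ne0$, and all other corrections agree.

Let $D_t$ be the largest difference between corresponding corrections up to time $t$. The global models differ by at most $3\lambda tD_t$. By (4), in each round $t>t_1$ the difference of each correction changes by at most $C\eta_t(1+t)D_t$.

Put $\epsilon=C\sum_{t>t_1}(1+t)\eta_t$. The total later change is at most $\epsilon e^\epsilon|v|$, which is below $|v|/m$ for a large deterministic $t_1$. The two values of $h^\infty$ therefore differ. Thus $h^\infty$ is an injective function of one Gaussian sample, and Fubini's theorem gives $\mathbb P(h^\infty=0)=0$. ∎

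### A.4 Proof of Theorem 4.7

Take $x^*=0$, $F(0)=0$ and $T$ large. Then $n\le T$, and Lemma A.1 applies with $t_1=0$. Put $v^t=s_t\lambda h^t$ and $Z^t=(w^t,v^t)$, and define

$$
V(w,v)=\frac{F(w)}\mu+\frac{|v|^2}2-\frac{\langle w,v\rangle}2,\qquad f(w,v)=\Big(-v,\ \frac{\nabla F(w)}\mu-v\Big).
$$

We have $\frac14|Z|^2\le V\le C_0|Z|^2$, $|\nabla V|\le C_0|Z|$ and $\|\nabla^2V\|\le C_0$. Direct computation gives

$$
\langle\nabla V,f\rangle=-V+\Psi,\qquad \Psi=\frac{2F(w)-\langle w,\nabla F(w)\rangle}{2\mu}\le\min\{V/2,\ C_0V^{3/2}\}.\tag{11}
$$

The first bound on $\Psi$ uses $\langle w,\nabla F\rangle\ge F+\frac\mu2|w|^2$ and $V\ge F/\mu-|w|^2/8$. The second is Taylor's theorem at $0$.

Write $s=s_t$. By (1), (2) and (5),

$$
Z^{t+1}=Z^t+\frac1s\Big(f(Z^t)+(0,\zeta^t/\mu)+r^t\Big),
$$

where $r^t=(r_1,r_2)$ is given by

$$
\mu r_2=G(x^t)-\nabla F(w^t)-h^t+e^t,\qquad \mu r_1=-\frac{\nabla F(w^t)+\mu r_2+\zeta^t}{s-1}.
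$$

Let $\bar B_t=1+\max_{j\le t}\|Z^j\|_6$. We have $|x^t-w^t|=|v^t|/s$, and (4) gives $|G(x)-\nabla F(x)|\le C\theta(1+|x|)$. So for $p=2,6$,

$$
\|r^t\|_p\le\frac{C_0}s\big(\|Z^t\|_p+\|\zeta^t\|_p\big)+C\bar B_t\big(s^{-2}+T^{-1/2}\big).\tag{12}
$$

**Bounded third moment.** Write $V_t=V(Z^t)$, $y=\|Z^t\|_6$ and $b=\bar B_tT^{-1/4}$. Since $s\ge\sqrt{\nu T}$, we have $\|r^t\|_6\le Cb$. Also $\|Z^{t+1}-Z^t\|_6\le C\bar B_t/s$ and $\|\nabla^2(V^3)\|\le C_0|Z|^4$. Taylor's theorem, (11), and the inequalities of Hölder and Young give

$$
\mathbb EV_{t+1}^3\le\Big(1-\frac3{2s}\Big)\mathbb EV_t^3+\frac Cs(y^5b+y^4b^2+b^6)\le\Big(1-\frac4{3s}\Big)\mathbb EV_t^3+\frac{C\bar B_t^6}{sT^{3/2}}.
$$

For large $T$, induction yields $\mathbb EV_t^3\le\max\{V_0^3,1\}$, and so $\bar B_t\le C_0$. Unrolling then gives

$$
\mathbb EV_t^3\le C_0(s_t/T)^{4/3}+CT^{-3/2}\le C_0(s_t/T)^{4/3}.\tag{13}
$$

**Bounded first moment.** For any $\delta>0$, (11) implies $\Psi\le\delta V+C_0\delta^{-4}V^3$, as one sees by considering whether $C_0\sqrt V\le\delta$. Taking $\delta=(s/T)^{1/24}$ and using (13),

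$$
\mathbb E\Psi\le(s/T)^{1/24}\,\mathbb EV_t+C_0(s/T)^{7/6}.
$$

Now expand $V$ to second order and insert (12). Bound the cross terms by

$$
\frac{C\|Z^t\|_2}{s^3}\le\frac{\|Z^t\|_2^2}{s^2}+\frac{C^2}{s^4},\qquad
\frac{C\|Z^t\|_2}{s\sqrt T}\le\frac{\|Z^t\|_2^2}{s\log T}+\frac{C^2\log T}{sT}.
$$

The result is

$$
\mathbb EV_{t+1}\le\Big(1-\frac1s+\epsilon_s\Big)\mathbb EV_t+\frac{C_0}s\Big(\frac sT\Big)^{7/6}+\frac{C_0\nu}{s^2}+\frac C{s^4}+\frac{C\log T}{sT},
$$

where $\epsilon_s=C_0s^{-2}+C_0(s\log T)^{-1}+s^{-1}(s/T)^{1/24}$.

Since $\sum_{s\le2T}\epsilon_s\le C_0$, a term introduced at $s$ is multiplied by at most $C_0n/s$ by the final round. Therefore

$$
\mathbb EV_T\le C_0\Big(\frac nT+\frac\nu n\Big)+C\Big(\frac1{n^3}+\frac{\log T}T\Big).
$$

Substitute $n=\lceil\sqrt{\nu T}\rceil$ and use $|x^T|^2\le8V_T$. ∎

### A.5 Proof of Theorem 4.8

Here $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide constants depending only on $\lambda,\mu,L,R$.

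**Reversing time.** Let the index $s=1,\dots,T$ refer to round $T-s$, and re-index $\beta$ and $\varepsilon$ in (3) accordingly. Put $b_s=K\eta_{T-s}/\lambda$ and $\hat b_s=\min\{b_s,1\}$. Define $\varphi_1=1$, $\chi_1=2$, and

$$
\varphi_{s+1}=\varphi_s-q(1-\beta_s)\chi_s,\qquad \chi_{s+1}=\beta_s\chi_s+\varphi_{s+1}.
$$

Induction on (3) gives $x^T=\varphi_{s+1}w^{T-s}-\beta_s\chi_su^{T-s}-\sum_{j\le s}\chi_j\varepsilon_j$. As $u^0=0$,

$$
\mathbb E|x^T|^2\gtrsim\varphi_{T+1}^2+\nu\mathcal V,\qquad \mathcal V=\sum_{s\le T}(\varphi_s-\varphi_{s+1})^2.\tag{14}
$$

As $H$ ranges over $[\mu,L]$, the parameter $z$ covers an interval in $[\lambda\mu,2\lambda L]$ of length at least $\lambda(L-\mu)$. Consider the complex disc of radius $\lambda\min\{\mu,L-\mu\}/4$ around its midpoint. Let $D^+$ be its open upper half, $J$ the middle half of its real diameter, and $z_0$ the midpoint of its upper vertical radius. Write $\mathbb E_z$ for the uniform average over $J$. It suffices to bound the average of (14).

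**The string.** Fix a small $\delta\in(0,1)$ depending only on $\lambda,\mu,L$. Let $N\in\{0,\dots,T\}$ be maximal with $\sum_{s\le N}b_s\le\delta$. For $s\le N+1$, put $P_s=\prod_{j<s}\beta_j$ and $y_s=\sqrt z\,\chi_s/P_s$, and set $y_0=0$. Then

$$
y_s=y_{s-1}+\ell_s\varphi_s,\qquad \varphi_{s+1}=\varphi_s-\kappa_sy_s,\tag{15}
$$

with $\ell_1=2\sqrt z$, $\ell_s=\sqrt z/P_s$ for $s\ge2$, and $\kappa_s=\sqrt z\,P_s(1-\beta_s)/(1+z)$.

Consider the functions $P_s^{\pm1}$ for $s\le N+1$ and $(1-\beta_s)/((1+z)b_s)$ for $s\le N$. On the disc of twice the radius, they are holomorphic, real on the real axis, and equal to $1+\mathcal O(\delta)$. By Cauchy's estimate, their imaginary parts on $D^+$ are $\mathcal O(\delta\operatorname{Im}z)$. For small $\delta$ and the same ranges of $s$, it follows that on $D^+\cup J$,

$$
|\ell_s|\asymp1,\qquad |\kappa_s|\asymp b_s,\qquad \operatorname{Im}\ell_s\gtrsim\operatorname{Im}z,\qquad \operatorname{Im}\kappa_s\gtrsim b_s\operatorname{Im}z.\tag{16}
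$$

On $J$ we also have $\kappa_s\gtrsim\hat b_s$ for all $s\le\min\{N+1,T\}$, because $0\le\beta_s\le e^{-b_s}$.

Recursion (15) gives the identity

$$
\mathcal E_s:=\operatorname{Im}(y_s\bar\varphi_s)=\sum_{j\le s}|\varphi_j|^2\operatorname{Im}\ell_j+\sum_{j<s}|y_j|^2\operatorname{Im}\kappa_j.\tag{17}
$$

Hence $r_s=y_s/\varphi_s$ is holomorphic on $D^+$ with positive imaginary part. Set $A_s=|r_s(z_0)|$.

**Lemma A.2 (Bounded ratio).** *For $1\le l\le s\le N+1$, let $b(s,l)=\sum_{s-l<j<s}b_j$. Then*

$$
A_s\lesssim s,\qquad A_s\lesssim l+\frac1{b(s,l)},\qquad \frac1{A_s}\lesssim\frac1l+b(s,l).
$$

*Proof.* Work at $z_0$. By (15)–(17) and Cauchy–Schwarz,

$$
|y_s|^2\lesssim|y_j|^2+(s-j)\mathcal E_s,\qquad |\varphi_s|^2\lesssim|\varphi_j|^2+\mathcal E_s\sum_{j\le i<s}b_i.
$$

For the first claim, take $j=0$ in the left inequality. For the second, average it over $s-l<j<s$ with weights $b_j$. For the third, average the right inequality uniformly over $s-l<j\le s$. In each case, conclude with (17) and $\mathcal E_s\le|y_s||\varphi_s|$. ∎

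Let $\tau\in\{1,\dots,T+1\}$ be maximal with $\sum_{j<\tau}jb_j\le\delta/2$. Then $\tau\le N+1$. For small $\delta$, induction in (15) gives $|y_j|\lesssim j$ and $|\varphi_j-1|\le\frac12$ on $D^+\cup J$ for all $j\le\tau$. Consequently,

$$
\operatorname{Im}r_\tau(z_0)\gtrsim\tau,\qquad y_j\gtrsim j\ \text{ on }J\text{ for }j\le\tau.\tag{18}
$$

**Lemma A.3 (Averaging over the curvature).** *For $\tau\le s\le N+1$,*

$$
\mathbb E_z\varphi_s^2\gtrsim\tau/A_s,\qquad \mathbb E_zy_s^2\gtrsim\tau A_s.
$$

*Proof.* Let $U\ge0$ be harmonic on $D^+$ and continuous up to all but finitely many points of $J$. Harmonic measure from $z_0$ has a density bounded below on $J$, so the Poisson representation gives

$$
\mathbb E_zU\lesssim U(z_0).\tag{19}
$$

If $\operatorname{Im}g>0$, then $\operatorname{Re}\sqrt{-\mathrm ig}\ge\sqrt{|g|/2}$. Apply (19) to this function with $g=r_s$ and with $g=-1/r_s$. Markov's inequality shows that

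$$
|y_s|\asymp A_s|\varphi_s|\quad\text{on at least three quarters of }J.\tag{20}
$$

Next let $(\tilde\varphi_j,\tilde y_j)_{\tau\le j\le s}$ solve (15) with terminal value $(\tilde\varphi_s,\tilde y_s)=(1,-\mathrm iA_s)$. The computation behind (17) gives $\operatorname{Im}(\tilde y_\tau\overline{\tilde\varphi_\tau})\le-A_s$ on $D^+$, with equality on $J$. Therefore

$$
g=\big(\tilde y_\tau/\tilde\varphi_\tau-r_\tau\big)^{-1}
$$

is holomorphic on $D^+$ with $\operatorname{Im}g>0$, and $|g(z_0)|\lesssim1/\tau$ by (18).

The Wronskian $\tilde y_j\varphi_j-y_j\tilde\varphi_j$ does not depend on $j$. Evaluating it at $j=s$ gives, on $J$,

$$
\operatorname{Im}g=\frac{A_s\varphi_\tau^2}{A_s^2\varphi_s^2+y_s^2}.
$$

Since $\varphi_\tau\ge\frac12$, (19) and Markov's inequality give $A_s^2\varphi_s^2+y_s^2\gtrsim\tau A_s$ on at least three quarters of $J$. This bound and (20) hold together on at least half of $J$, which proves both claims. ∎

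**Arbitrary schedules.** If $\tau=T+1$, then $\varphi_{T+1}\ge\frac12$ and both parts of the theorem follow from (14). So assume $\tau\le T$. Maximality gives $\sum_{j\le\tau}j\hat b_j>\delta/2$. By (18), $\sum_{j\le\tau}\kappa_jy_j\gtrsim1$ on $J$, and Cauchy–Schwarz yields

$$
\mathcal V\gtrsim1/\tau.\tag{21}
$$

*Case $N=T$.* The two lemmas give $\mathbb E_z\varphi_{T+1}^2\gtrsim\tau/T$. The average error is therefore $\gtrsim\tau/T+\nu/\tau\ge2\sqrt{\nu/T}$.

*Case $N<T$.* Here $\sum_{s=\tau}^{N+1}\hat b_s\ge\delta/2$. Lemma A.2 with $l=\min\{s,\lceil\sqrt T\rceil\}$ gives $\sum_{s\le N+1}1/A_s\lesssim\sqrt T$, because each $b_j$ with $j\le N$ is counted at most $\lceil\sqrt T\rceil$ times. By Lemma A.3 and Cauchy–Schwarz,

$$
\mathbb E_z\mathcal V\gtrsim\tau\sum_{s=\tau}^{N+1}\hat b_s^2A_s\gtrsim\frac\tau{\sqrt T}.\tag{22}
$$

Together with (21), this gives $\mathbb E_z\mathcal V\gtrsim T^{-1/4}$. The first part of the theorem follows.

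**Non-increasing schedules.** Now $b_s$ is non-decreasing in $s$. Thus $\tau^2\hat b_s\ge\sum_{j\le\tau}j\hat b_j\gtrsim1$ for all $\tau\le s\le T$.

*Case $N=T$.* Lemma A.2 gives $A_{T+1}\lesssim\tau$: use its first bound if $T<2\tau$, and its second bound with $l=\tau+1$ otherwise. Hence $\mathbb E_z\varphi_{T+1}^2\gtrsim1$.

*Case $N<T$.* For $\tau\le s\le N+1$, take $l=\min\{s,\lceil\hat b_s^{-1/2}\rceil\}$. Since $s\ge\tau\gtrsim\hat b_s^{-1/2}$ and $b(s,l)\le(l-1)\hat b_s$, Lemma A.2 gives $A_s\gtrsim\hat b_s^{-1/2}$. So $\tau A_s\gtrsim1/\hat b_s$, and the first inequality in (22) gives

$$
\mathbb E_z\mathcal V\gtrsim\sum_{s=\tau}^{N+1}\hat b_s\gtrsim1.
$$

In both cases (14) gives an average error $\gtrsim\min\{1,\nu\}$. ∎
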